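\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Telescoping Proof of Q-Learning Convergence\\
in the Relative Ignorability Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Convergence results in reinforcement learning are usually proved in two stages. A fixed-point theorem supplies the optimal action-value function, and a second argument shows that the algorithm approaches it. Bleile, Phung and Tran prove their Q-learning theorem for decision processes with relatively ignorable missing data in this way. We show that one stage is enough. Each update lowers the Bellman residual by at least a fixed multiple of the distance moved, and summing this inequality gives both the existence of the optimal function and convergence to it. The proof uses no fixed-point theorem, auxiliary iteration, infinite product or exponential estimate. It gives uniform convergence from any bounded starting point, and requires neither ignorability nor square-summable learning rates.
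\end{abstract}

\section{Introduction}

The analysis of a learning algorithm normally begins by constructing the object to be learned. An example is the main theorem of Bleile, Phung and Tran \cite[Theorem 1]{bpt}, which states that a Q-learning rule converges with probability $1$ when the missing state components are relatively ignorable with respect to the reward. Their argument applies the Banach fixed-point theorem to value iteration to obtain a target $Q^\ast$. It then turns to a second sequence, the Q-learning iterates, and estimates their distance from that target.

However, one can often tell that a journey ends without knowing its destination. Think of a car which burns at least a fixed amount of fuel per mile and is never refuelled: whatever its route, it covers a finite distance. Suppose also that its mileage on day $n$ is $\alpha_n$ times the fuel left that morning, where $\sum_n\alpha_n=\infty$. The fuel level must then tend to zero, or else the total mileage would be infinite. Q-learning behaves in the same way. Its fuel is the \emph{Bellman residual}, the amount by which the current iterate fails to solve the Bellman equation. Finite mileage means that the iterates converge, and an empty tank means that their limit solves the equation.

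The present paper turns this observation into a complete proof of the theorem of \cite{bpt}. No lemma of that paper and no outside result beyond elementary facts on series is used. After the proof, we give two examples which mark the scope of the theorem, and compare the argument step by step with the earlier ones.

\section{Background}

The learning rule of \cite{bpt} applies the exact Bellman operator at all state-action pairs at once. It thus differs from the sampled algorithm of Watkins and Dayan \cite{watkins}, and is an instance of Mann iteration \cite{mann}, known in this context as relaxed value iteration. The simplest earlier convergence proof that we know is the standard one, given for finite models by Goyal and Grand-Cl\'ement \cite[Proposition 3.1]{goyal} and followed in \cite{bpt}. It has three parts: i) the Bellman operator is a contraction \cite{blackwell}, ii) a contraction has a fixed point \cite{banach}, and iii) the distance from the iterates to that point is bounded by a product which tends to zero.

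Our argument draws on metric fixed-point theory. The use of the residual as a potential which pays for the distance travelled goes back to Caristi \cite{caristi}; see Bollenbacher and Hicks \cite{bollenbacher} for an elementary constructive version. Inequality \eqref{eq:key} below, for a point on the segment between $f$ and $Tf$, is the one behind the existence theorems of Caristi for inward contractions and of Clarke \cite{clarke} for directional contractions. Ishikawa \cite{ishikawa} studied Mann iteration through its residuals in the harder nonexpansive case. We therefore claim no novelty for the inequality. Our contribution is to apply it to the learning rule itself, where the divergence of the learning rates identifies the limit and parts ii) and iii) become a single step.

\section{Preliminaries}

We work with the stationary Markov Decision Process of \cite{bpt}, of which we need the following data:
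\begin{itemize}
	\item The \emph{state space} $\mathcal{X}\subset\mathbb{R}^d$ is countable, and each state $x$ has a countable set $\mathcal{A}_x$ of \emph{allowable actions}. We put $\mathcal{Y}=\{(x,a):x\in\mathcal{X},\,a\in\mathcal{A}_x\}$.
	\item Each \emph{policy} $\pi$ in a nonempty class $\Pi$ assigns to $x$ a probability distribution $\pi(\cdot\mid x)$ on $\mathcal{A}_x$.
	\item The \emph{transition kernel} assigns to $(x,a)\in\mathcal{Y}$ a probability distribution $\Gamma(\cdot\mid x,a)$ on $\mathcal{X}$.
	\item The \emph{reward} $\rho:\mathcal{Y}\to\mathbb{R}$ is bounded, and the \emph{discount factor} satisfies $0<\gamma<1$.
	\item The state and action at time $j\ge0$ are $X_j$ and $A_j$. Under any policy, $(X_j,A_j)\in\mathcal{Y}$ with probability $1$.
\end{itemize}

For bounded $f:\mathcal{Y}\to\mathbb{R}$, we write $\|f\|=\sup_{\mathcal{Y}}|f|$ and
\[
P^\pi f(x,a)=\sum_{(x',a')\in\mathcal{Y}}\Gamma(x'\mid x,a)\,\pi(a'\mid x')\,f(x',a').
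\]
This is the expected value of $f(X_{j+1},A_{j+1})$ given $(X_j,A_j)=(x,a)$, denoted in \cite{bpt} by $\mathbb{E}^\pi_{j+1,\infty}[(f)_{j+1}\mid\{x\},\{a\}]$. All we use is that the weights are nonnegative and sum to $1$.

The next notion is recalled only so that we can state the hypotheses of \cite{bpt}. Let $\mathcal{O}_j(x)$ be the list of coordinates of $x$ that are observed at time $j$.

\begin{definition}[Relative Ignorability \cite{bpt}]
Missingness is relatively ignorable with respect to $f$, at time $j$ and for policy $\pi$, if $P^\pi f(x,a)$ depends on $(x,a)$ only through $(\mathcal{O}_j(x),a)$.
\end{definition}

\section{Main Results}

\subsection{Bellman Operator}

\begin{definition}[Bellman Optimality Operator]
For bounded $f:\mathcal{Y}\to\mathbb{R}$, let
\[
Tf(x,a)=\rho(x,a)+\gamma\sup_{\pi\in\Pi}P^\pi f(x,a).
\]
\end{definition}

The function $Tf$ is bounded by $\|\rho\|+\gamma\|f\|$. For every $j$, the operator $T_j^\ast$ of \cite{bpt} equals $T$, and $Q_j^\ast$ there denotes its bounded fixed point. We need one classical property of $T$.

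\begin{lemma}\label{lem:lip}
For bounded $f$ and $g$, we have $\|Tf-Tg\|\le\gamma\|f-g\|$.
\end{lemma}

\begin{proof}
Average the inequality $f\le g+\|f-g\|$ with $P^\pi$ and take the supremum over $\pi$. This gives $Tf\le Tg+\gamma\|f-g\|$. Now exchange $f$ and $g$.
\end{proof}

\subsection{Convergence by Telescoping}

Starting from a bounded function $Q^0$, the learning rule is
\begin{equation}\label{eq:rule}
Q^n=(1-\alpha_n)Q^{n-1}+\alpha_n TQ^{n-1},\qquad n\ge1.
\end{equation}
We make a single assumption:
\begin{enumerate}[label=(L)]
	\item\label{L} The learning rates satisfy $0\le\alpha_n\le1$ and $\sum_{n=1}^\infty\alpha_n=\infty$.
\end{enumerate}
Theorem 1 of \cite{bpt} is the last sentence of the theorem below, under the further hypotheses that $Q^0=0$, that $0<\alpha_n<1$, that $\sum_n\alpha_n^2<\infty$, and that missingness is relatively ignorable with respect to $\rho$ at all times and for all policies.

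\begin{theorem}[Q-Learning Convergence]\label{thm:main}
Under Assumption \ref{L}, the sequence $Q^n$ converges uniformly on $\mathcal{Y}$, and its limit $Q^\ast$ is the unique bounded fixed point of $T$. In particular, $Q^n(X_j,A_j)\to Q_j^\ast(X_j,A_j)$ with probability $1$, for every $j\ge0$ and every $\pi\in\Pi$.
\end{theorem}

\begin{proof}
Let $r_n=\|TQ^n-Q^n\|$ be the residual and $s_n=\|Q^n-Q^{n-1}\|$ the step length. By \eqref{eq:rule}, we have $s_n=\alpha_nr_{n-1}$ and $\|TQ^{n-1}-Q^n\|=(1-\alpha_n)r_{n-1}=r_{n-1}-s_n$. So Lemma \ref{lem:lip} gives
\begin{equation}\label{eq:key}
r_n\le\|TQ^n-TQ^{n-1}\|+\|TQ^{n-1}-Q^n\|\le r_{n-1}-(1-\gamma)s_n.
\end{equation}
Summing over $n$, we get $\sum_n s_n\le r_0/(1-\gamma)<\infty$. Hence $Q^n$ converges uniformly to a bounded function $Q^\ast$, and $r_n\to\|TQ^\ast-Q^\ast\|$ by Lemma \ref{lem:lip}. This limit is $0$, since otherwise $\sum_n s_n=\sum_n\alpha_nr_{n-1}$ would diverge by \ref{L}. Thus $TQ^\ast=Q^\ast$.

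Any bounded fixed point $f$ satisfies $\|f-Q^\ast\|\le\gamma\|f-Q^\ast\|$, and so equals $Q^\ast$. In particular $Q_j^\ast=Q^\ast$, and the last claim follows by evaluating at $(X_j,A_j)$.
\end{proof}

Figure \ref{fig:triangle} shows inequality \eqref{eq:key}. The iterate moves a distance $s_n$ straight towards its image under $T$, while the image moves by at most $\gamma s_n$. The gap between them therefore closes by at least $(1-\gamma)s_n$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\coordinate (A) at (0,0);
\coordinate (B) at (3,0);
\coordinate (C) at (9,0);
\coordinate (D) at (9.8,1.8);
\draw[->,thick] (A) -- (B) node[midway,below] {$s_n$};
\draw (B) -- (C) node[midway,below] {$r_{n-1}-s_n$};
\draw[->,thick] (C) -- (D) node[midway,right] {$\le\gamma s_n$};
\draw[dashed] (B) -- (D) node[midway,above] {$r_n$};
\fill (A) circle (1.5pt) node[below] {$Q^{n-1}$};
\fill (B) circle (1.5pt) node[below] {$Q^{n}$};
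\fill (C) circle (1.5pt) node[below] {$TQ^{n-1}$};
\fill (D) circle (1.5pt) node[above] {$TQ^{n}$};
\end{tikzpicture}
\caption{One update and its effect on the residual.}
\label{fig:triangle}
\end{figure}

\subsection{Examples}

\paragraph{Example 1: A Single State.}
Take one state, one action, $\rho=1$ and $Q^0=0$. Then $TQ=1+\gamma Q$, and for any rates in $[0,1]$,
\[
r_n=1-(1-\gamma)Q^n=\prod_{k=1}^n\bigl(1-(1-\gamma)\alpha_k\bigr).
\]
Inequality \eqref{eq:key} is an equality at every step. If $\sum_n\alpha_n<\infty$, the product has a positive limit, and $Q^n$ stops short of $Q^\ast=1/(1-\gamma)$. The divergence required in \ref{L} is therefore necessary here.

\paragraph{Example 2: A Hidden Coin.}
Let the state consist of an observed constant and an unobserved fair coin, tossed afresh at each time. The agent guesses the coin, earning $1$ if correct and $0$ otherwise, and $\Pi$ consists of the uniform policy. Every $P^\pi f$ is constant, so missingness is relatively ignorable with respect to every bounded function. Yet the fixed point is
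\[
Q^\ast=\rho+\frac{\gamma}{2(1-\gamma)},
\]
which depends on the coin. With or without the ignorability hypothesis, then, the theorem concerns functions of the full state. It does not say that the limit is a function of the observed coordinates alone.

\section{Discussion}

Both the standard proof and ours begin with Lemma \ref{lem:lip} and deduce uniqueness from it. Table \ref{tab:compare} lists the remaining work. The proof in \cite{bpt} follows the standard column. It also passes to $L^\infty(\Omega)$ by means of a lemma that every state-action pair has positive probability, which is unnecessary once convergence holds on all of $\mathcal{Y}$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\hline
Step & Standard proof & This paper\\
\hline
Bound and sum the increments & for $T^n0$ (Banach) & for $Q^n$\\
Show that the limit is a fixed point & for $T^n0$ (Banach) & for $Q^n$\\
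Derive a recursion for $\|Q^n-Q^\ast\|$ & needed & not needed\\
Unroll the recursion into a product & needed & not needed\\
Show that the product tends to $0$ & needed & not needed\\
\hline
\end{tabular}
\caption{The steps of the two complete proofs after Lemma \ref{lem:lip}.}
\label{tab:compare}
\end{table}

The comparison is between complete proofs. If the existence of $Q^\ast$ is granted, the last three steps of the standard proof are about as short as our argument. But existence has to be proved somewhere, and a shorter proof of Banach's theorem, such as that of Palais \cite{palais}, leaves those three steps in place. Our whole proof is the telescoping proof of existence with one added sentence, the one that uses \ref{L}. The choice $\alpha_n=1$, $Q^0=0$ in Theorem \ref{thm:main} also recovers $Q^\ast=\lim_nT^n0$, which is how the target is constructed in \cite{bpt}.

Although no rate is needed for the theorem, one can be read off from \eqref{eq:key}. Summing over the indices after $n$, and then iterating \eqref{eq:key} with $s_k=\alpha_kr_{k-1}$, we obtain
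\[
\|Q^n-Q^\ast\|\le\sum_{k>n}s_k\le\frac{r_n}{1-\gamma}\le\frac{r_0}{1-\gamma}\prod_{k=1}^n\bigl(1-(1-\gamma)\alpha_k\bigr).
\]
The product is the same as in the standard proof. For $Q^0=0$, the constant in front is $\|\rho\|/(1-\gamma)$, the usual upper bound for the constant $\|Q^\ast\|$ which appears there. Our estimate controls the length of the entire remaining path as well as the error, and Example 1 attains it.

\section{Conclusion}

We have proved the convergence theorem of Bleile, Phung and Tran, under weaker hypotheses, by summing one inequality for the Bellman residual. The learning iterates construct the optimal action-value function themselves, so its existence and their convergence need only one argument.

\end{document}
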